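# A Short Convergence Proof for the Lin–Fukushima Relaxation Scheme under the MPEC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Fukushima introduced a relaxation scheme for mathematical programs with complementarity constraints and twice continuously differentiable data. They studied accumulation points of stationary points of the relaxed problems as the relaxation parameter tends to zero. Under the MPEC linear independence constraint qualification, such a point is C-stationary. It is M-stationary if, in addition, the Hessians of the Lagrangians are uniformly bounded below on the tangent spaces, and B-stationary if their smallest eigenvalues are bounded below. We give a short, self-contained proof of all three statements under the original hypotheses. The proof borders the constraint Jacobian with diagonal blocks. A right inverse of this one matrix yields both the limiting multipliers and the directions on which the Hessians are tested.

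**Key Words.** mathematical program with complementarity constraints, relaxation, MPEC linear independence constraint qualification, bordered Jacobian, (B-, M-, C-) stationarity.

**AMS subject classifications.** 90C30, 90C33.

## 1 Introduction

Let $f:R^n\to R$, $g:R^n\to R^p$, $h:R^n\to R^q$ and $G,H:R^n\to R^m$ be twice continuously differentiable. This paper concerns the mathematical program with complementarity constraints

$$
\begin{array}{ll}
\min & f(z)\\
\text{s.t.} & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0,
\end{array}
\tag{1.1}
$$

a special mathematical program with equilibrium constraints (MPEC). Following the smoothing method of Fukushima and Pang [1] and the regularization of Scholtes [8], Lin and Fukushima [6] proposed to approximate (1.1), for $\varepsilon>0$, by

$$
\begin{array}{ll}
\min & f(z)\\
\text{s.t.} & g(z)\le 0,\quad h(z)=0,\\
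& \phi_{\varepsilon,i}(z):=(G_i(z)+\varepsilon)(H_i(z)+\varepsilon)-\varepsilon^2\ge 0,\\
& \psi_{\varepsilon,i}(z):=G_i(z)H_i(z)-\varepsilon^2\le 0,\qquad i=1,\dots,m.
\end{array}
\tag{1.2}
$$

Their main result [6, Theorems 3.3–3.5] describes an accumulation point of stationary points of (1.2), as $\varepsilon\to0$, at which the MPEC linear independence constraint qualification (MPEC-LICQ) holds. The point is C-stationary. It is M-stationary if the Hessians of the Lagrangians are uniformly bounded below on the tangent spaces, and B-stationary if they are uniformly bounded below on all of $R^n$. Hoheisel, Kanzow and Schwartz [3] later proved the first statement under a weaker constraint qualification. For the two second-order statements, the only earlier proof we know is that of [6].

That proof sorts the indices $i$ by which constraints are active at the limit and which are active at the iterate. It introduces a family of matrices to cover the possible patterns and proves the LICQ for (1.2). Each second-order statement is then obtained by contradiction, with two cases and further subsequences. Index partitions are also used in recent analyses of related methods [5, 7].

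The proof below needs none of these steps. We use a single bordered Jacobian $M$, defined in (2.3), with three properties.

- At the limit, the MPEC-LICQ says that $M$ has full row rank.
- At each iterate, the multipliers solve a linear system with matrix $M^T$.
- Suitable test directions for the Hessian solve a linear system with matrix $M$.

The three theorems then follow from the continuity of a right inverse and one expansion of a quadratic form.

Several ingredients come from earlier work. Regrouping the multipliers as coefficients of $\nabla G_i$ and $\nabla H_i$, and testing the Hessian along an active hyperbola, are the ideas behind [1, 6, 8]. Lemma 2.1 is a variant of [6, Theorem 2.1]. Adding constraint values to a Jacobian so as to avoid active sets is familiar from the multiplier function of Glad and Polak [2]. One extra column per complementarity pair arises in the lifted formulations of Stein [9] and of Izmailov, Pogosyan and Solodov [4]. Our contribution is to choose these columns tangent to the active hyperbolas of (1.2), so that both the multiplier equation and the tangency conditions hold exactly at the iterates.

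Section 2 introduces the matrix, and Section 3 proves the three theorems. No cited result is used in the proofs.

## 2 A Matrix Form of the Constraint Qualification

Write $\mathcal F$ for the feasible set of (1.1) and $\mathcal F_\varepsilon$ for that of (1.2). Gradients of scalar functions are columns, and $\nabla g,\nabla h,\nabla G,\nabla H$ are Jacobians with one row per component. The symbol $\circ$ denotes the componentwise product, and $e_i$ is the $i$th unit vector of $R^m$.

**Lemma 2.1** *Let $\varepsilon>0$ and $z\in\mathcal F_\varepsilon$. For each $i$, the numbers $G_i(z)+\varepsilon$ and $H_i(z)+\varepsilon$ are positive, and at most one of $\phi_{\varepsilon,i},\psi_{\varepsilon,i}$ is active at $z$. If $z^k\in\mathcal F_{\varepsilon_k}$, $\varepsilon_k\to0$ and $z^k\to\bar z$, then $\bar z\in\mathcal F$.*

**Proof:** We have
$$0\le\phi_{\varepsilon,i}(z)-\psi_{\varepsilon,i}(z)=\varepsilon\,(G_i(z)+H_i(z)+\varepsilon).$$
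The two numbers therefore have sum at least $\varepsilon$ and product at least $\varepsilon^2$, so both are positive. If both constraints were active, the sum would be $\varepsilon$ and the product $\varepsilon^2$, against the arithmetic–geometric mean inequality. Passing to the limit gives $G(\bar z)\ge0$, $H(\bar z)\ge0$, $G(\bar z)\circ H(\bar z)\le0$, $g(\bar z)\le 0$ and $h(\bar z)=0$. □

For $z\in\mathcal F_\varepsilon$, define $a,b\in R^m$ by

$$
(a_i,b_i)=\begin{cases}(G_i(z)+\varepsilon,\ H_i(z)+\varepsilon)&\text{if }\phi_{\varepsilon,i}(z)=0,\\ (G_i(z),\ H_i(z))&\text{otherwise.}\end{cases}
\tag{2.1}
$$

If either $\phi_{\varepsilon,i}$ or $\psi_{\varepsilon,i}$ is active at $z$, then $a_ib_i=\varepsilon^2$, and the gradient and Hessian of the active function at $z$ are

$$
b_i\nabla G_i+a_i\nabla H_i,\qquad
b_i\nabla^2G_i+a_i\nabla^2H_i+\nabla G_i\nabla H_i^T+\nabla H_i\nabla G_i^T.
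\tag{2.2}
$$

For any $z\in R^n$ and $a,b\in R^m$, let

$$
M(z,a,b)=\begin{pmatrix}
\nabla g(z)&\operatorname{diag}g(z)&0\\
\nabla h(z)&0&0\\
\nabla G(z)&0&-\operatorname{diag}a\\
\nabla H(z)&0&\operatorname{diag}b
\end{pmatrix}.
\tag{2.3}
$$

Its transpose acts on $y=(\lambda,\mu,-u,-v)\in R^{p+q+2m}$ by

$$
M(z,a,b)^Ty=\begin{pmatrix}
\nabla g(z)^T\lambda+\nabla h(z)^T\mu-\nabla G(z)^Tu-\nabla H(z)^Tv\\
g(z)\circ\lambda\\
a\circ u-b\circ v
\end{pmatrix}.
\tag{2.4}
$$

The *MPEC-LICQ* holds at $\bar z\in\mathcal F$ if those components of $g,h,G,H$ that vanish at $\bar z$ have linearly independent gradients there.

**Lemma 2.2** *Let $\bar z\in\mathcal F$ and $\bar M=M(\bar z,G(\bar z),H(\bar z))$. The last two blocks of $\bar M^Ty$ vanish if and only if*

$$
g(\bar z)\circ\lambda=0,\qquad G(\bar z)\circ u=0,\qquad H(\bar z)\circ v=0.
\tag{2.5}
$$

*The MPEC-LICQ holds at $\bar z$ if and only if $\bar M$ has full row rank.*

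**Proof:** By complementarity, one side of the equation $G_i(\bar z)u_i=H_i(\bar z)v_i$ is zero, so it holds exactly when both sides are zero. This proves the first claim. Hence $\bar M^Ty=0$ means that $y$ is supported on the vanishing components of $(g,h,G,H)$ and is a linear relation among their gradients. □

## 3 Convergence Analysis

We use the stationarity notions of [6]. The Lagrangian of (1.2) is

$$
L_\varepsilon(z,\lambda,\mu,\delta,\gamma)=f(z)+\lambda^Tg(z)+\mu^Th(z)-\sum_{i=1}^m\delta_i\phi_{\varepsilon,i}(z)+\sum_{i=1}^m\gamma_i\psi_{\varepsilon,i}(z).
$$

A point $z\in\mathcal F_\varepsilon$ is *stationary* for (1.2), with multipliers $(\lambda,\mu,\delta,\gamma)$, if $\nabla_zL_\varepsilon=0$, the vectors $\lambda,\delta,\gamma$ are nonnegative, and the multipliers of inactive constraints are zero.

For $\bar z\in\mathcal F$, let $\mathcal I_0=\{i: G_i(\bar z)=H_i(\bar z)=0\}$. The point $\bar z$ is *weakly stationary* if some $(\bar\lambda,\bar\mu,\bar u,\bar v)$ with $\bar\lambda\ge0$ satisfies (2.5) and

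$$
\nabla f(\bar z)=-\nabla g(\bar z)^T\bar\lambda-\nabla h(\bar z)^T\bar\mu+\nabla G(\bar z)^T\bar u+\nabla H(\bar z)^T\bar v.
\tag{3.1}
$$

It is *C-stationary* if, in addition, $\bar u_i\bar v_i\ge0$ for all $i\in\mathcal I_0$. It is *M-stationary* if, moreover, for each $i\in\mathcal I_0$ either $\bar u_i\bar v_i=0$ or both factors are positive.

A point $\bar z\in\mathcal F$ is *B-stationary* if $\nabla f(\bar z)^Td\ge0$ for all $d$ in the tangent cone of $\mathcal F$ at $\bar z$. It is well known that this follows from weak stationarity with

$$
\bar u_i\ge0,\quad \bar v_i\ge0\qquad(i\in\mathcal I_0).
\tag{3.2}
$$

Indeed, if $i\notin\mathcal I_0$, whichever of $G_i,H_i$ vanishes at $\bar z$ vanishes on $\mathcal F$ near $\bar z$. So $-\bar\lambda^Tg-\bar\mu^Th+\bar u^TG+\bar v^TH$ is nonnegative on $\mathcal F$ near $\bar z$ and zero at $\bar z$. Its gradient at $\bar z$, which is $\nabla f(\bar z)$ by (3.1), is therefore nonnegative on the tangent cone.

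The three theorems share the following assumption.

**(A)** *The numbers $\varepsilon_k>0$ tend to $0$, and $z^k$ is stationary for (1.2) with $\varepsilon=\varepsilon_k$ and multipliers $(\lambda^k,\mu^k,\delta^k,\gamma^k)$. The point $\bar z$ is an accumulation point of $\{z^k\}$ at which the MPEC-LICQ holds.*

Here $\bar z\in\mathcal F$ by Lemma 2.1. The hypotheses of the theorems pass to subsequences, so we suppose in all proofs that $z^k\to\bar z$.

**Theorem 3.1** ([6, Theorem 3.3]) *Under (A), $\bar z$ is C-stationary for (1.1).*

**Proof:** Let $a^k,b^k$ be given by (2.1) at $(z^k,\varepsilon_k)$, and put $M_k=M(z^k,a^k,b^k)$ and

$$
w^k=\delta^k-\gamma^k,\qquad u^k=w^k\circ b^k,\qquad v^k=w^k\circ a^k,\qquad y^k=(\lambda^k,\mu^k,-u^k,-v^k).
\tag{3.3}
$$

By Lemma 2.1, an active constraint of the $i$th pair enters the Lagrangian with coefficient $-w_i^k$. If neither constraint is active, then $w_i^k=0$. Since $a^k\circ u^k=b^k\circ v^k$, stationarity together with (2.2) and (2.4) gives

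$$
M_k^Ty^k=-(\nabla f(z^k),0,0).
\tag{3.4}
$$

Also $a_i^kb_i^k=\varepsilon_k^2$ whenever $w_i^k\ne0$, so

$$
u_i^kv_i^k=(\varepsilon_kw_i^k)^2\qquad(i=1,\dots,m).
\tag{3.5}
$$

The matrices $M_k$ tend to $\bar M$, which has full row rank by Lemma 2.2. The right inverses
$$R_k=M_k^T(M_kM_k^T)^{-1}$$
therefore exist for large $k$ and converge. Hence $y^k=-R_k^T(\nabla f(z^k),0,0)$ converges to some $\bar y=(\bar\lambda,\bar\mu,-\bar u,-\bar v)$ with $\bar\lambda\ge0$. By Lemma 2.2, the limit of (3.4) consists of (3.1) and (2.5). The limit of (3.5) gives $\bar u_i\bar v_i\ge0$. □

We keep this notation and turn to the second-order statements. Let
$$W_k=\nabla_z^2L_{\varepsilon_k}(z^k,\lambda^k,\mu^k,\delta^k,\gamma^k).$$
The *tangent space* $\mathcal T_k$ consists of the vectors orthogonal to the gradients of all constraints of (1.2) that are active at $z^k$, including the equalities. We write $O(1)$ for a quantity that stays bounded as $k\to\infty$.

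**Lemma 3.1** *Let (A) hold with $z^k\to\bar z$. Fix an index $i$ and bounded real sequences $\{\sigma_k\},\{\tau_k\}$. There is a bounded sequence of vectors $d^k\in R^n$, defined for large $k$, such that*

$$
(d^k)^TW_kd^k=-2\sigma_k\tau_kw_i^k+O(1),
\tag{3.6}
$$

*and $d^k\in\mathcal T_k$ whenever $\sigma_kb_i^k+\tau_ka_i^k=0$.*

**Proof:** The vectors $(d^k,r^k,t^k)=R_k(0,0,\sigma_ke_i,\tau_ke_i)\in R^n\times R^p\times R^m$ are bounded. We drop the index $k$ and evaluate all functions at $z^k$. Since $MR$ is the identity,

$$
\nabla g\,d=-g\circ r,\qquad \nabla h\,d=0,\qquad \nabla G\,d=\sigma e_i+a\circ t,\qquad \nabla H\,d=\tau e_i-b\circ t.
\tag{3.7}
$$

Thus $d$ is orthogonal to the gradients of the active components of $g$ and $h$, and
$$b\circ(\nabla G\,d)+a\circ(\nabla H\,d)=(\sigma b_i+\tau a_i)e_i.$$
By (2.2), this proves the tangency claim.

Next, (2.2) and (3.3) give

$$
W=B-\sum_{j=1}^m w_j\left(\nabla G_j\nabla H_j^T+\nabla H_j\nabla G_j^T\right),
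\tag{3.8}
$$

where $B$ is the Hessian of $f+\lambda^Tg+\mu^Th-u^TG-v^TH$ with the multipliers held fixed. The matrices $B$ are bounded because $z^k$ and $y^k$ converge. By (3.7),

$$
\sum_{j=1}^m w_j(\nabla G_j^Td)(\nabla H_j^Td)=\sigma\tau w_i+(\tau v_i-\sigma u_i)t_i-\sum_{j=1}^m a_ju_jt_j^2=\sigma\tau w_i+O(1),
$$

and (3.6) follows. □

**Theorem 3.2** ([6, Theorem 3.4]) *Let (A) hold, and let $\{\alpha_k\}$ be a bounded sequence such that $d^TW_kd\ge-\alpha_k\|d\|^2$ for all $k$ and all $d\in\mathcal T_k$. Then $\bar z$ is M-stationary for (1.1).*

**Proof:** Since $\bar u_i\bar v_i\ge0$, it suffices to show that $\bar u_i<0$ implies $\bar u_i\bar v_i=0$. Let $\bar u_i<0$. Then $w_i^k<0$ for large $k$, because $w_i^k>0$ makes $\phi_{\varepsilon_k,i}$ active, and hence $u_i^k>0$ by Lemma 2.1.

Apply Lemma 3.1 with $(\sigma_k,\tau_k)=(v_i^k,-u_i^k)$. Then $d^k\in\mathcal T_k$, so the left side of (3.6) is bounded below. By (3.5), the right side is $-2\varepsilon_k^2|w_i^k|^3+O(1)$. Thus $|w_i^k|=O(\varepsilon_k^{-2/3})$, and

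$$
u_i^kv_i^k=(\varepsilon_kw_i^k)^2=O(\varepsilon_k^{2/3}).
\tag{3.9}
$$

Therefore $\bar u_i\bar v_i=0$. □

The case $\alpha_k=0$ covers points $z^k$ that satisfy the second-order necessary conditions for (1.2).

**Corollary 3.1** *Let (A) hold. Then $\bar z$ is B-stationary if $\mathcal I_0=\emptyset$. It is also B-stationary if the hypothesis of Theorem 3.2 holds together with upper level strict complementarity, that is, $\bar u_i\bar v_i\ne0$ for all $i\in\mathcal I_0$.*

**Proof:** The multipliers of weak stationarity are unique by Lemma 2.2. They satisfy (3.2), vacuously in the first case and by Theorem 3.2 in the second. □

**Theorem 3.3** ([6, Theorem 3.5]) *Let (A) hold, and let the smallest eigenvalues of the matrices $W_k$ be bounded below. Then $\bar z$ is B-stationary for (1.1).*

**Proof:** For each $i$, apply Lemma 3.1 with $(\sigma_k,\tau_k)=(1,\operatorname{sign}w_i^k)$. The left side of (3.6) is bounded below and the right side is $-2|w_i^k|+O(1)$, so $\{w_i^k\}$ is bounded. For $i\in\mathcal I_0$ we have $a_i^k,b_i^k\to0$, and (3.3) gives $\bar u_i=\bar v_i=0$. Hence (3.2) holds. □

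**Corollary 3.2** *Let (A) hold with $z^k\to\bar z$. The smallest eigenvalues of the $W_k$ are bounded below if and only if $\{\delta^k\}$ and $\{\gamma^k\}$ are bounded. In that case $\bar u_i=\bar v_i=0$ for all $i\in\mathcal I_0$.*

**Proof:** Lemma 2.1 gives $|w_i^k|=\delta_i^k+\gamma_i^k$. The "only if" part and the last claim are then contained in the preceding proof. Conversely, if $\{w^k\}$ is bounded, so is $\{W_k\}$, by (3.8). □

## 4 Concluding Remarks

The C-, M- and B-stationarity theorems of [6] have been derived, with their hypotheses unchanged, from a right inverse of the matrix (2.3). We close with two comments on the argument.

First, equation (3.4) also gives the C-stationarity theorem of [3]. There the MPEC-LICQ is weakened to the MPEC Mangasarian–Fromovitz constraint qualification. By Lemma 2.2, the dual form of this condition says that $\bar M^Ty=0$ and $\lambda\ge0$ imply $y=0$. Under it, $\{y^k\}$ is bounded: if $\|y^k\|\to\infty$ along a subsequence, an accumulation point of $y^k/\|y^k\|$ along that subsequence would violate the condition, by (3.4). Passing to the limit in (3.4) and (3.5) along a convergent subsequence of $\{y^k\}$ yields C-stationarity.

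Second, the exponent $2/3$ in (3.9) cannot be improved under the hypotheses of Theorem 3.2. Take
$$f(z)=-z_1-\tfrac12z_2^2,\qquad G(z)=z_1,\qquad H(z)=z_2,$$
with no other constraints, and let $\varepsilon=s^3$ with $s>0$. The point $z=(s^4,s^2)$ is stationary for (1.2) with $\delta=0$ and $\gamma=s^{-2}$. Its tangent space is spanned by $d=(s^2,-1)$, and $d^T\nabla_z^2L_\varepsilon\,d=-3\ge-3\|d\|^2$. Here $u=-1$ and $v=-s^2$, so $uv=\varepsilon^{2/3}$. As $s\to0$ the points tend to the origin, where the MPEC-LICQ holds. The origin is M-stationary, but it is not B-stationary, since $(1,0)$ is a feasible descent direction.

## References

[1] M. Fukushima and J.S. Pang, *Convergence of a smoothing continuation method for mathematical programs with complementarity constraints*, in Ill-posed Variational Problems and Regularization Techniques, M. Théra and R. Tichatschke (eds.), Lecture Notes in Economics and Mathematical Systems, Vol. 477, Springer-Verlag, Berlin/Heidelberg, 1999.

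[2] T. Glad and E. Polak, *A multiplier method with automatic limitation of penalty growth*, Mathematical Programming, 17 (1979), 140–155.

[3] T. Hoheisel, C. Kanzow, and A. Schwartz, *Improved convergence properties of the Lin-Fukushima-regularization method for mathematical programs with complementarity constraints*, Numerical Algebra, Control and Optimization, 1 (2011), 49–60.

[4] A.F. Izmailov, A.L. Pogosyan, and M.V. Solodov, *Semismooth Newton method for the lifted reformulation of mathematical programs with complementarity constraints*, Computational Optimization and Applications, 51 (2012), 199–221.

[5] S. Lämmel and V. Shikhman, *On stability of the Scholtes regularization for mathematical programs with complementarity constraints*, arXiv:2501.07383, 2025.

[6] G.H. Lin and M. Fukushima, *A modified relaxation scheme for mathematical programs with complementarity constraints*, Annals of Operations Research, 133 (2005), 63–84. Theorem numbers refer to the manuscript of January 30, 2002.

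[7] K. Lin and T. Ohtsuka, *A gap penalty reformulation for mathematical programming with complementarity constraints: Convergence analysis*, arXiv:2503.05181, 2025.

[8] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 11 (2001), 918–936.

[9] O. Stein, *Lifting mathematical programs with complementarity constraints*, Mathematical Programming, 131 (2012), 71–94.
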